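# A Cube-Root Law for Active Hierarchical Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Active algorithms can recover all clusters of size $\Omega(\log n)$ in a balanced hierarchy on $n$ objects from $O(n\log^2 n)$ noisy similarities. This guarantee assumes a constant gap at every level, so the range of the similarities must grow with $n$. We determine what is possible when the range is fixed. We show that $T$ adaptive measurements per object reveal only $O(T^{1/3})$ bits per object about a bounded hierarchical matrix with constant blocks, under Gaussian or Bernoulli noise. Consequently, on *every* such matrix, and on every assortative hierarchical stochastic block model, resolving clusters of size $n^{0.99}$ requires $\Omega(n\log^3 n)$ measurements. No assumption is made on balance, branching or gaps, and the algorithm may know the matrix up to relabeling. With $r$ rounds of interaction, the bound grows by a factor $n^{\Omega(1/r)}$. We construct examples showing that these bounds are tight, including one in which $O(n\log^3 n)$ measurements recover a hierarchy down to clusters of size $O(\log n)$.

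## 1. Introduction

A hierarchy lets an algorithm choose its measurements well. Once an object has been placed in a coarse cluster, it need only be compared with members of that cluster. Krishnamurthy et al. (2012) built their ACTIVECLUSTER framework on this observation. They showed that, at constant noise, $O(n\log^2 n)$ similarities suffice to find all clusters of size $\Omega(\log n)$ in a balanced hierarchy.

That bound treats the gap $\gamma$ between consecutive levels as a constant. Many similarities, such as correlations, normalized kernels and edge probabilities, lie in a fixed interval that all $\Theta(\log n)$ levels must share. Then $\gamma=O(1/\log n)$, and the same analysis gives at best $O(n\log^4 n)$ measurements. It is not clear how much of this loss is necessary. A weak split can sometimes be bypassed by finding strong splits below it, and one real-valued measurement can carry information about many levels. One might hope that a favorable tree with well-chosen gaps restores the original bound.

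In this paper, we show that no tree and no choice of gaps does so. The obstruction is that information about a bounded hierarchy accumulates only as the *cube root* of the number of measurements. Placing an object in a small cluster takes about $\log n$ bits, and hence about $\log^3 n$ measurements. A budget of $O(n\log^2 n)$ cannot resolve clusters smaller than $n^{1-o(1)}$.

We first prove a general information bound, which also accounts for the number of rounds. We then apply it to noisy hierarchical block matrices and to random graphs. Finally, we construct examples that attain the resulting lower bounds.

## 2. Related Work

Our starting point is Krishnamurthy et al. (2012), who use the noisy hierarchical block matrices of Balakrishnan et al. (2011). Eriksson et al. (2011) obtain $O(n\log^2 n)$ measurements when a random fraction of the similarities is inconsistent with the hierarchy. Emamjomeh-Zadeh and Kempe (2018) show that $\Theta(n\log n)$ triplet queries are necessary and sufficient when each answer is correct with a fixed probability above $1/2$. In these models the reliability of a measurement does not degrade as levels are added. Arunachaleswaran et al. (2022) do fix the height of the tree and let triplet noise depend on distances. They ask when recovery from all triplets is possible.

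The closest lower bound for our matrix model is due to Krishnamurthy (2015), and it applies to non-interactive sampling. Lower bounds for adaptive sampling are known in flat clustering (Yun & Proutiere, 2014; Mazumdar & Saha, 2017; Teo et al., 2026). Applied to one weak split, such bounds show that particular hierarchies are hard. Our bound holds for all constant-block hierarchies, including those whose terminal clusters are separated by a constant gap. We know of no earlier bound of this generality beyond order $n\log n$.

Our proofs draw on several existing ideas. Describing a function by the corrections it forces on an online predictor is standard in online learning (Ben-David et al., 2009). The exponent $1/3$ appears there as the regret exponent for classes with sequential entropy $1/\epsilon$ at scale $\epsilon$ (Rakhlin & Sridharan, 2014). The usual conversion from corrections to entropy loses a logarithm and does not account for rounds. We address both issues by sampling the corrections at random during a Kruskal scan, in the spirit of the sampling lemma of Karger, Klein and Tarjan (1995). Our matching algorithm combines the seeding step of ACTIVECLUSTER with the backtracking walk of Feige et al. (1994). Emamjomeh-Zadeh and Kempe (2018) also use noisy search to insert objects into a hierarchy.

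## 3. Main Results

We begin with the model. Logarithms are natural, and all implicit constants are absolute. A *hierarchy* is a rooted tree of subsets of $[n]$, called clusters, whose root is $[n]$ and in which each non-terminal cluster is partitioned by its children. For a pair $e$ of objects, $\xi(e)$ is the smallest cluster containing both.

**Definition 1.** A symmetric matrix $A$ is a **bounded hierarchical block matrix** (bounded HBM) if each cluster $\xi$ has a range $[\alpha_\xi,\beta_\xi]\subseteq[0,1]$ such that

- $A_e\in[\alpha_{\xi(e)},\beta_{\xi(e)}]$ for every pair $e$, and
- $\alpha_{\xi'}\ge\beta_\xi$ whenever $\xi'$ is a child of $\xi$.

Its **width** is $w=\max_\xi(\beta_\xi-\alpha_\xi)$. If $w=0$, it has **constant blocks**.

These are the ideal matrices of Krishnamurthy et al. (2012), restricted to $[0,1]$ and with arbitrary branching allowed. A function $a$ on pairs is an *ultrametric similarity* if $a_{xz}\ge\min\{a_{xy},a_{yz}\}$ for all distinct $x,y,z$. The function $e\mapsto\alpha_{\xi(e)}$ has this property, and so does any nondecreasing transformation of it.

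In the **Gaussian model**, measuring $e$ returns $W_e\sim\mathcal N(A_e,\sigma^2)$. In the **graph model**, $A$ has constant blocks and $W_e\sim\mathrm{Bernoulli}(A_e)$. This is the assortative hierarchical stochastic block model, accessed by edge queries. Noise is independent across pairs. Our lower bounds allow fresh noise when a pair is measured again, while our algorithms need only one draw per pair.

An algorithm may be randomized. In each *round* it lists a finite batch of pairs and then sees their responses. We write $N$ for its total number of measurements and $Y$ for its transcript, including its random seed.

### 3.1. An Information Bound

Let $\theta$ be drawn from any prior on a finite set of instances, and let $P^\theta_e$ be the law of a measurement of $e$ in instance $\theta$. Suppose there are an integer $L\ge1$, a number $\delta>0$ and reference laws $Q_0,\dots,Q_L$, none depending on $\theta$, with the following properties.

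**Q1** Each instance has an associated ultrametric similarity $a^\theta$ with values in $\{0,\dots,L\}$.

**Q2** For every pair $e$ and every integer $0\le b\le a^\theta_e$,
$$\mathrm{KL}(P^\theta_e\,\|\,Q_b)\le\delta\,(1+a^\theta_e-b)^4 .$$

Q1 divides the similarities into layers. Q2 says that a guess that is a few layers too low still predicts a measurement well. For constant blocks, $\delta$ will be of order $1/L^2$.

**Theorem 1.** *Under Q1 and Q2, the following hold.*

**R1** *Every algorithm satisfies $I(\theta;Y)\le 33\,nL+6\delta\,\mathbb EN$.*

**R2** *Every algorithm with at most $r$ rounds satisfies $I(\theta;Y)\le 33\,nr\log(1+L/r)+6\delta\,\mathbb EN$.*

To see the cube root, suppose that $\delta\asymp L^{-2}$ and $\mathbb EN=nT$. Then R1 allows $O(L+T/L^2)$ nats per object, which is $O(T^{1/3})$ for $L\asymp T^{1/3}$. The prior is arbitrary, so the bound covers information about the tree and its similarity values as well as the labels.

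In the proof, an encoder who knows $\theta$ occasionally reveals the layer of a measured pair. The ultrametric inequality propagates this to other pairs. Few such hints are needed, and given the hints the responses are nearly uninformative.

**Proof.** We construct the hints, define a reference process, and bound the divergence from it. Fix $\theta$ and write $a=a^\theta$.

*Records.* A *record* is a graph on $[n]$ with edge weights in $\{0,\dots,L\}$. It starts empty. Its prediction $\hat a_{xy}$ is the largest $\ell\ge1$ such that $x$ and $y$ are connected by edges of weight at least $\ell$, or $0$ if there is no such $\ell$. Define
$$\Phi=\sum_{\ell=1}^L\#\{\text{components of the subgraph of edges with weight}\ge\ell\}\in[0,nL].$$
The encoder only adds an edge $e$ with its true weight $a_e$. Applying the ultrametric inequality along paths gives $\hat a\le a$ at all times. Adding $e$ makes its prediction exact and never lowers another prediction. It merges two components at precisely the levels $\hat a_e<\ell\le a_e$, so it lowers $\Phi$ by exactly $a_e-\hat a_e$.

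*Hints.* After the algorithm lists a batch, each measurement $t$ in it, of a pair $e_t$, receives an independent threshold
$$J_t=\max\{1,(U_t/\delta)^{1/4}\},\qquad U_t\sim\mathrm{Uniform}[0,1].$$
The encoder scans the batch in decreasing order of $a_{e_t}$, breaking ties in the listed order. On reaching $t$, it computes $\Delta_t=a_{e_t}-\hat a_{e_t}$ from the current record. If $\Delta_t\ge J_t$, it *flags* $t$ and adds $e_t$ to the record. Given the scan so far, this happens with probability
$$p_t=\min\{1,\delta\Delta_t^4\}.$$

The pairs flagged in one round form a forest. Indeed, if earlier flagged pairs of that round connect the ends of $e_t$, their weights are all at least $a_{e_t}$, so $\Delta_t=0$. Each round therefore has fewer than $n$ flags.

The scanning order depends on $\theta$, so we describe the new weights in a different order. Return to the record at the start of the round and add the flagged pairs in the order *listed by the algorithm*. Let $i_t=a_{e_t}-\hat a_{e_t}\ge0$ be the increment when $e_t$ is added in this replay. The old record, the batch, the flags and the increments determine the new record without reference to $\theta$. Both orders lead to the same record, and hence to the same $\Phi$. Thus the set $F$ of all flagged measurements satisfies
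$$\sum_{t\in F}\Delta_t=\sum_{t\in F}i_t\le nL. \tag{1}$$

*The reference process.* Let $\mathbb P_\theta$ be the joint law of the transcript, thresholds, flags and increments. Define a law $\mathbb Q$ by running the same algorithm, with the same threshold distribution, and generating each round as follows:

1. Flag each $t$ independently with probability $J_t^{-5}/2$.
2. Give each flagged $t$ an independent increment, equal to $i\ge0$ with probability $1/((i+1)(i+2))$.
3. Update the record by replay, capping weights at $L$.
4. Draw each response from $Q_{\hat a_{e_t}}$, using the updated record.

Since $\mathbb Q$ does not depend on $\theta$, we have $I(\theta;Y)\le\mathbb E_\theta\,\mathrm{KL}(\mathbb P_\theta\|\mathbb Q)$. Under $\mathbb P_\theta$, the flags and increments are determined by the past and the thresholds. The chain rule therefore gives $\mathrm{KL}(\mathbb P_\theta\|\mathbb Q)=\mathbb E[S_1+S_2+S_3]$, where
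$$S_1=-\sum_{t\notin F}\log\!\big(1-\tfrac12J_t^{-5}\big),\qquad S_2=\sum_{t\in F}\log\!\big(2J_t^5(i_t+1)(i_t+2)\big),$$
$$S_3=\sum_t\mathrm{KL}\big(P^\theta_{e_t}\,\|\,Q_{\hat a_{e_t}}\big).$$
Expectations here are under $\mathbb P_\theta$, and $S_3$ uses the record at the end of the round containing $t$.

*Bounding the three terms.* Each summand of $S_1$ is at most $J_t^{-5}$. Since $\Pr(J_t\le v)\le\delta v^4$,
$$\mathbb EJ_t^{-5}=\int_0^1\Pr(J_t\le u^{-1/5})\,du\le5\delta .$$
Thresholds are drawn after the batch is chosen, so $\mathbb ES_1\le5\delta\,\mathbb EN$.

A flagged measurement has $J_t\le\Delta_t$. Hence
$$S_2\le\sum_{t\in F}\big[2\log2+5\log(1+\Delta_t)+2\log(1+i_t)\big].$$

By Q2, a summand of $S_3$ is at most $\delta$ if $t$ is flagged. Otherwise, since predictions only improve during the scan, it is at most $\delta(1+\Delta_t)^4\le\delta+16\delta\Delta_t^4$. Given the scan before $t$, its expectation is thus at most
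$$\delta+16(1-p_t)\,\delta\Delta_t^4\le\delta+16p_t .$$
Summing over $t$ gives $\mathbb ES_3\le\delta\,\mathbb EN+16\,\mathbb E|F|$.

Every flagged $t$ has $\Delta_t\ge1$, so $|F|\log2\le\sum_{t\in F}\log(1+\Delta_t)$. As $16/\log2+2+5<31$, we obtain
$$\mathrm{KL}(\mathbb P_\theta\|\mathbb Q)\le6\delta\,\mathbb EN+31\,\mathbb E\sum_{t\in F}\log(1+\Delta_t)+2\,\mathbb E\sum_{t\in F}\log(1+i_t).$$
With $r$ rounds, $|F|\le nr$. Pad each sum with zeros to $nr$ terms. By (1) and concavity, each is at most $nr\log(1+L/r)$. Averaging over $\theta$ proves R2. For R1, apply R2 to the first $r$ rounds, use $r\log(1+L/r)\le L$, and let $r\to\infty$. ∎

### 3.2. A Lower Bound for Every Bounded Hierarchy

We apply Theorem 1 to a task much easier than recovering the hierarchy. Fix a bounded HBM, known to the algorithm, and relabel its objects by a hidden uniformly random permutation.

**Definition 2.** Two objects are **$m$-close** if some cluster of size at most $m$ contains both. An algorithm **attains resolution $m$** if it outputs disjoint pairs of objects and, with probability at least $1/2$, at least $n/100$ of these pairs are $m$-close.

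For example, suppose an algorithm recovers disjoint clusters of sizes in $[2,m]$ that cover half of the objects. Pairing objects within these clusters attains resolution $m$.

**Theorem 2.** *There are absolute constants $c,H_0>0$ such that the following holds for every bounded HBM, of width $w$, and every $m\ge2$ with $H:=\log(n/m)\ge H_0$. In the Gaussian model, any algorithm that attains resolution $m$ in at most $r\le\infty$ rounds has*
$$\mathbb EN\ \ge\ c\,\sigma^2\,n\,\min\Big\{H^3e^{cH/r},\ \frac{H}{w^2}\Big\}.$$
*In the graph model, any such algorithm has $\mathbb EN\ge c\,nH^3e^{cH/r}$.*

We note three consequences, for constant $\sigma$ and constant blocks.

1. Resolution $n^{0.99}$ costs $\Omega(n\log^3n)$ measurements. The same is true for any width $w=O(1/\log n)$.
2. With $O(n\log^2n)$ measurements, the attainable resolution is at least $n\exp(-O(\log^{2/3}n))$. If the similarities lie in $[0,B]$, rescaling shows that this budget can reach clusters of size $O(\log n)$ only when $B/\sigma=\Omega(\sqrt{\log n})$. The growing range implicit in the guarantee of Krishnamurthy et al. (2012) is therefore necessary.
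3. At resolution $n^{0.99}$, an algorithm with $O(n\log^3n)$ measurements needs $\Omega(\log n)$ rounds. One with $n\,\mathrm{polylog}\,n$ measurements needs $\Omega(\log n/\log\log n)$ rounds.

**Proof.** Let $\theta$ be the hidden permutation. We verify Q1 and Q2 for every $L\ge1$, bound the information that the task requires, and then choose $L$.

*Gaussian model.* Take $a_e=\lfloor L\alpha_{\xi(e)}\rfloor$ and $Q_b=\mathcal N(b/L,\sigma^2)$. If $j=a_e-b\ge0$, then
$$0\le A_e-b/L\le w+(1+j)/L\le(w+1/L)(1+j).$$
The divergence is $(A_e-b/L)^2/(2\sigma^2)$, so Q2 holds with $\delta=(w+1/L)^2/(2\sigma^2)$.

*Graph model.* Write $A_e=\sin^2\psi$ with $\psi\in[0,\pi/2]$. Let $\epsilon=\pi/(2L)$ and $a_e=\min\{\lfloor\psi/\epsilon\rfloor,L-1\}$. For $b<L$, take $Q_b=\mathrm{Bernoulli}(\sin^2\phi)$ with $\phi=(b+\frac12)\epsilon$, and set $Q_L=Q_{L-1}$.

If $j=a_e-b\ge0$, then $|\psi-\phi|\le(j+\frac12)\epsilon$. Also $\sin2\phi\ge\sin\epsilon\ge2\epsilon/\pi$. Hence
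$$0\le\sin(\psi+\phi)\le\sin2\phi+|\psi-\phi|\le2(1+j)\sin2\phi .$$
Bounding KL by the $\chi^2$ divergence,
$$\mathrm{KL}(P_e\|Q_b)\le\frac{(\sin^2\psi-\sin^2\phi)^2}{\sin^2\phi\cos^2\phi}=\frac{4\sin^2(\psi-\phi)\sin^2(\psi+\phi)}{\sin^22\phi}\le16\epsilon^2(1+j)^4 .$$
So Q2 holds with $\delta=40/L^2$. The edge probabilities need not be bounded away from $0$ or $1$.

*Information required.* Let $q=\lceil n/100\rceil\le n/4$. Fix $q$ disjoint pairs and expose their hidden positions one object at a time. The second object of each pair is uniform over at least $n/2$ positions, of which at most $m$ are $m$-close to the first. All $q$ pairs are therefore $m$-close with probability at most $(2m/n)^q$.

An output contains at most $n/2$ pairs. By a union bound over their subsets, an output independent of $\theta$ succeeds with probability at most $p_0=2^{n/2}(2m/n)^{n/100}$. Applying the data processing inequality to the success event gives, for $H_0$ large enough,
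$$I(\theta;Y)\ge\tfrac12\log(1/p_0)-\log2\ge nG,\qquad G:=H/400. \tag{2}$$

*Choice of $L$.* Let $\Lambda=r(e^{G/(66r)}-1)$, or $\Lambda=G/66$ if $r=\infty$, and set $L=\lfloor\Lambda\rfloor$. Since $e^x-1\ge xe^{x/2}$ for $x\ge0$, we have $\Lambda\ge(G/66)e^{G/(132r)}$. For $H_0$ large this is at least $1$, so $L\ge\Lambda/2$.

With this choice, the first term in Theorem 1 is at most $nG/2$. By (2), $\mathbb EN\ge nG/(12\delta)$. Finally, $1/\delta\ge\frac12\sigma^2\min\{L^2,w^{-2}\}$ in the Gaussian model, and $1/\delta=L^2/40$ in the graph model. ∎

### 3.3. Hierarchies That Attain the Bound

We now show that Theorem 2 cannot be strengthened for constant blocks, apart from its constants. Let $n=mk^h$, and take the complete $k$-ary hierarchy with terminal clusters of size $m$. A cluster of *height* $j$ has $mk^j$ objects, and $H=h\log k$. Give a pair $e$ similarity $\mu_j$ when $\xi(e)$ has height $j$, where
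$$\mu_h=0,\qquad\mu_{j-1}=\mu_j+g_j,\qquad g_j=\tfrac14\max\{(jh)^{-1/2},\,j^{-2}\}.$$
The gaps $g_j$ decrease in $j$, and $\mu_0\le\frac14(2+\pi^2/6)<1$. So this is a bounded HBM with constant blocks.

**Theorem 3.** *Let $k\ge2$, $h\ge1$ and $m\ge C_0k^2\log n$, where $C_0$ is a large absolute constant. Consider this matrix in the graph model, or in the Gaussian model with $\sigma=1$. For large $n$, there are algorithms with at most $5h$ rounds that*

*(a) recover the entire hierarchy with probability $1-o(1)$ from $O(k^2h^2n\log n)$ measurements;*

*(b) attain resolution $m$ from $O(k^2nH^3)$ measurements.*

For $k=2$ and $m=\Theta(\log n)$, part (a) and Theorem 2 show that exact recovery of this hierarchy costs $\Theta(n\log^3n)$ measurements. Achieving that cost takes $\Theta(\log n)$ rounds. Part (b) gives tightness at all coarser resolutions as well. With $r=5h$, its cost is $O(nH^3e^{10H/r})$, which matches the dependence on rounds up to the constant in the exponent.

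Both parts use Algorithm 1. It splits a cluster $V$ of height $j$ into its $K=k^d$ subclusters of height $j-d$, which we call *groups*. Write $g=g_j$, and let $C_1$ be a large absolute constant.

> **Algorithm 1** REFINE$(V,d,\lambda)$
>
> 1. Draw a uniformly random set $S\subseteq V$ of $s=\lceil C_1K^2g^{-4}\log n\rceil$ seeds, and measure all pairs in $S$.
> 2. Recover the top $d$ levels of the hierarchy on $S$ by thresholding $D_{xx'}=\frac1{s-2}\sum_{y\in S\setminus\{x,x'\}}W_{xy}W_{x'y}$.
> 3. Attach an infinite path below each group in this tree. For each $x\in V\setminus S$ in parallel, start at the root and repeat $4d$ times:
>    - Test $x$ for membership in the current vertex and in each of its children, using $q=\lceil8g^{-2}(\log(16(k+1))+\lambda/d)\rceil$ measurements per test.
>    - If the current vertex fails, move to its parent. Otherwise move to the first child that passes, if there is one.
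> 4. Assign $x$ to the group at or above its final vertex, or arbitrarily if there is none.

The root always passes its test, and a path vertex is tested as its group. To test a cluster of height $i<j$, we average $W_{xy}$ over $q$ of its seeds $y$ not yet used for $x$. The test passes if the average exceeds $(\mu_i+\mu_{i+1})/2$. The procedure aborts if step 2 does not produce a complete $k$-ary tree or if a test runs out of seeds.

**Lemma 4.** *Suppose $1\le d\le j$, $s\le|V|$ and $0\le\lambda\le3\log n$. Then REFINE uses $1+4d$ rounds and $O(s^2+|V|kg^{-2}(d\log k+\lambda))$ measurements. There is an event of probability at least $1-n^{-3}$, determined by step 1, on which step 2 is correct and each $x\in V\setminus S$ is misassigned with conditional probability at most $e^{-\lambda}$.*

**Proof.** The counts of rounds and measurements are immediate. We treat the seeding and the walk in turn.

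*Seeding.* Set $A_{xx}=\mu_0$. By symmetry, $\frac1{|V|}\sum_{y\in V}A_{xy}A_{x'y}$ depends only on the height $i$ of $\xi(xx')$. Call it $\rho_i$. Rows in one terminal cluster are equal. For $i\ge1$, rows $x$ and $x'$ differ only on their two clusters of height $i-1$. Therefore
$$\rho_0-\rho_i=\frac1{2|V|}\sum_{y\in V}(A_{xy}-A_{x'y})^2=\frac1{|V|}\sum_{y\in V}(A_{xy}-\mu_i)_+^2 .$$
In passing from $i-1$ to $i$, no term of the last sum decreases. The term of each $y$ in the height-$(i-1)$ cluster of $x$ grows by at least $g_i^2$. So $\rho_i$ decreases in $i$, and
$$\rho_{i-1}-\rho_i\ge k^{i-1-j}g_i^2\ge g^2/K\qquad\text{for }j-d<i\le j. \tag{3}$$

Condition on two seeds $x,x'$. The other seeds are a uniform sample without replacement from $V\setminus\{x,x'\}$. On this set, the mean of $A_{xy}A_{x'y}$ is within $2/|V|$ of $\rho_i$, so Hoeffding's inequality controls $\mathbb E[D_{xx'}\mid S]-\rho_i$. Given $S$, the products $W_{xy}W_{x'y}$ are independent with bounded subexponential norm, so Bernstein's inequality controls $D_{xx'}-\mathbb E[D_{xx'}\mid S]$. Together they give
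$$|D_{xx'}-\rho_i|=O\big(\sqrt{(\log n)/s}\big)<g^2/(2K)$$
with probability at least $1-n^{-6}$, when $C_1$ is large.

By (3), thresholds at the midpoints $(\rho_{i-1}+\rho_i)/2$ then determine $\max\{i,j-d\}$ for every pair of seeds, which is what step 2 requires. Hoeffding's inequality also gives each group at least $s/(2K)$ seeds, except with probability $e^{-s/(2K^2)}\le n^{-6}$. A union bound gives the stated event.

*The walk.* One object uses at most $4d(k+1)q=O(kg^{-2}\log n)$ seeds. This is less than $s/(2K)$ for large $C_1$, so no test runs out.

Consider a test of a cluster of height $i$. If $x$ is a member, every measured mean is at least $\mu_i$. Otherwise every mean is at most $\mu_{i+1}\le\mu_i-g$. The noise is $1$-subgaussian and has not been used earlier in this call. Given the past, the test therefore errs with probability at most $e^{-qg^2/8}$.

Call a step *bad* if one of its tests errs. Each step is bad with conditional probability at most $e^{-\lambda/d}/16$. The probability of at least $d$ bad steps is thus at most $\binom{4d}{d}16^{-d}e^{-\lambda}\le e^{-\lambda}$.

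Let $z$ be the vertex at depth $4d$ on the path below the true group of $x$. A good step decreases the distance to $z$ by one, and a bad step increases it by at most one. With fewer than $d$ bad steps, the walk ends within distance $2d$ of $z$. It is then on the path below the correct group. ∎

**Proof of Theorem 3.** For (a), start at the root and apply REFINE with $d=\lceil j/8\rceil$ and $\lambda=3\log n$. Recurse on all groups in parallel, aborting if a group has the wrong size. The values of $d$ sum to $h$, so there are at most $5h$ rounds.

Since $g_j\ge1/(4j^2)$, we have $s=O(k^{j/4+2}j^8\log n)$. This is at most $mk^j$ when $C_0$ is large. At height $j$, the seeding cost per object is
$$\frac{s^2}{mk^j}=O\big(k^2\log n\cdot j^{16}2^{-j/2}\big),$$
which sums over $j$ to $O(k^2\log n)$. Since $g_j^{-2}\le16jh$, the walk costs $O(kjh\log n)$ per object. Each height used is at most $7/8$ of the previous one, so these heights sum to at most $8h$. This gives the measurement bound.

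For correctness, imagine running REFINE on every true cluster at the heights used, with the same matrix $W$. By Lemma 4 and a union bound, all of these runs succeed except with probability $(n+nh)n^{-3}=o(1)$. No independence between runs is needed. On this event, the recursion performs exactly these runs.

For (b), if $k^h>n^{1/10}$, then $\log n<10H$ and $h\le2H$, so (a) suffices. Otherwise, run REFINE once at the root with $d=h$ and $\lambda=5$. Here $g\ge1/(4h)$, so $s=O(n^{1/5}\log^5n)$ and $s^2=o(n)$. The total cost is $O(nkh^2H)$. By Markov's inequality, at most $n/10$ objects are misassigned with probability at least $0.9$. Pairing objects within the output groups then gives at least $(n-k^h)/2-n/10$ pairs that are $m$-close. ∎

### 3.4. The Role of Block Width

Every choice of ranges in Definition 1 admits a matrix with constant blocks. So any guarantee that holds for all matrices with given ranges, as those of Krishnamurthy et al. (2012) do, is subject to the cubic bound. An individual matrix of large width can be easier, because variation inside a block can encode the clusters below it. The next example shows that the term $H/w^2$ in Theorem 2 is also attained when $H=\Theta(\log n)$.

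**Proposition 5.** *Let $n=m2^h$ with $4\le2^h\le n^{1/10}$, and let $n^{-1/10}\le w\le1/3$. There is a bounded HBM of width $w$, with terminal clusters of size $m$, for which one round of $O(nw^{-2}\log n)$ measurements recovers the terminal clusters with probability $1-o(1)$ in the Gaussian model with $\sigma=1$.*

**Proof.** Use the complete binary hierarchy, with constant blocks in $[2/3,1]$ below the root. Let $M$ be a Hadamard matrix of order $2^{h-1}$, with $-1$ replaced by $0$. Between the $u$th terminal cluster on the left and the $v$th on the right, set the similarity to $wM_{uv}$. Fill the diagonal with the terminal-cluster values. Rows in one terminal cluster are then equal. Rows in different terminal clusters differ by at least $w$ in at least $n/4$ columns.

Draw $s=\lfloor\sqrt n\rfloor$ random seeds, and choose $t=\lceil384w^{-2}\log n\rceil=o(s)$ of them at random as landmarks. Measure all pairs of seeds and all object–landmark pairs. The following facts hold together with probability $1-o(1)$.

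- As in Lemma 4, for all seeds $x,x'$, the average of $(W_{xy}-W_{x'y})^2-2$ over the other seeds is within $O(\sqrt{(\log n)/s})=o(w^2)$ of the mean squared difference of their rows. Thresholding at $w^2/8$ therefore groups the seeds correctly.
- Each terminal cluster has $\Omega(n^{2/5})$ seeds. Averaging over them estimates its similarity to every landmark within $o(w)$. Call the resulting vector in $\mathbb R^t$ its *template*.
- By Hoeffding's inequality, any two distinct rows differ by at least $w$ on at least $t/8$ landmarks. Distinct templates are therefore at distance at least $w\sqrt t/3$.

Assign each non-seed object to the template nearest to its vector of measurements. Its noise is independent of the templates. It can prefer a given wrong template only if the noise exceeds $w\sqrt t/6-o(w\sqrt t)\ge w\sqrt t/8$ in a fixed unit direction. This has probability at most $e^{-w^2t/128}\le n^{-3}$. A union bound over objects and templates completes the proof. ∎

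## 4. Discussion

For bounded similarities with constant blocks, $n\log^3n$ is the best possible order for finding small clusters. Every hierarchy requires this many measurements, and some require no more. The results are asymptotic, and we have not optimized the constants.

Several questions remain. We determine the price of limited interaction only up to the constant in $e^{\Theta(H/r)}$. What is that constant? Second, Theorem 3 uses the known values $\mu_j$, as the lower bound permits. Can one algorithm, without this knowledge, attain the cubic rate on every matrix for which it is attainable? Finally, Theorem 1 uses only the ultrametric inequality and a smoothness property of the noise. Similar limits may hold for other problems in which a spanning forest of measurements predicts the rest, such as network tomography and the learning of latent trees.
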